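# Stochastic Gradient Descent Ascent Converges in Nonconvex–Strict-Saddle Games, and Noise Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for two-time-scale stochastic gradient descent-ascent (SGDA) assume that the maximizing player's objective is concave, PL, or otherwise free of bad stationary points. This excludes eigenvalue problems, factorized models, and other tractable maximization problems that have saddle points. We remove this restriction. If the maximizer's *second-order* stationary points are nearly optimal, then clipped SGDA with an arbitrarily small random perturbation finds an approximate stationary point of the outer objective with high probability, even under heavy-tailed noise. The complexity is polylogarithmic in the dimension, the inverse failure probability, and the inverse perturbation size. For locally PL maximizers and for top-eigenvalue games without an eigengap, we recover the exponents $\varepsilon^{-4}$ and $\varepsilon^{-8}$ proved for SGDA in nonconvex–PL and nonconvex–concave games. The perturbation cannot be dropped. On a three-dimensional game in our class, exact gradient descent-ascent never approaches stationarity from an open set of initial points, however far apart its time scales are.

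**Keywords:** min-max games, stochastic gradient descent-ascent, strict saddles, high probability convergence

## 1. Introduction

Nonconvex–nonconcave min-max problems are intractable in general (Daskalakis et al., 2021). The theory of SGDA therefore places structure on the maximizing player, whom we call the *follower*, and leaves the minimizing *leader* nonconvex. The standard choices are concavity (Lin et al., 2020) and the Polyak–Łojasiewicz (PL) inequality (Yang et al., 2022). Ha (2026a) proved high-probability guarantees in both classes, using clipping when the noise is heavy-tailed.

Both assumptions make every stationary point of the follower a global maximizer. Many tractable followers violate this. A follower that computes a top eigenvector, as in spectral-norm regularization (Yoshida and Miyato, 2017), is stationary at every other eigenvector. A discriminator with quadratic activations is stationary at zero. These problems are tractable because their suboptimal stationary points are *strict saddles* (Ge et al., 2015, 2017).

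Saddles are more dangerous in games than in minimization. On a fixed objective, random initialization avoids them (Lee et al., 2016). In a game, the leader can repeatedly turn the follower's current maximizer into a saddle, and it reacts while the follower tries to leave.

**Contributions.** To our knowledge, we give the first global convergence guarantee for single-loop SGDA with a general strict-saddle follower.

- We prove a high-probability bound under heavy-tailed noise whose only structural parameter is the suboptimality of the follower's second-order stationary points (Theorem 4.4). The algorithm is clipped SGDA with a bounded perturbation of any small size $\nu>0$.
- We match the nonconvex–PL exponent of Ha (2026a) when the follower is PL near its maximizers (Theorem 4.5). We match the nonconvex–concave exponent in top-eigenvalue games, where eigenvalues may cross (Theorem 5.3).
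- We show that neither random initialization nor time-scale separation can replace the perturbation. In the two-time-scale regime, the step-size ratio must grow at least like $\log(1/\nu)$ (Theorem 6.1).

The main tool is a coupling of two runs of *both* players. A bound on the leader's speed does not suffice, because during one escape the leader can move much farther than $\nu$. We instead bound the leader's *response* to a change in the follower, and show that it cannot cancel an unstable mode. Table 1 summarizes the results, and the appendices contain all proofs.

**Table 1:** Iterations needed to find an $\varepsilon$-stationary point with high probability. Here $r_p=(3p-2)/(p-1)$, so $r_2=4$. Our upper bounds require a smooth oracle (Assumption 3.4 or 5.1).

| Result | Follower | Noise | Complexity | Saddles |
|---|---|---|---|---|
| Ha (2026a) | PL | heavy-tailed | $\mathcal O(\varepsilon^{-r_p})$ | ✗ |
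| Ha (2026a) | concave | heavy-tailed | $\mathcal O(\varepsilon^{-2r_p})$ | ✗ |
| Theorem 4.4 | $\max\{\chi,\mathrm{Gap}(\chi)\}\le\varepsilon^2$ | heavy-tailed | $\tilde{\mathcal O}(\varepsilon^{-2}\chi^{-r_p})$ | ✓ |
| Theorem 4.5 | strict-saddle, locally PL | heavy-tailed | $\tilde{\mathcal O}(\varepsilon^{-r_p})$ | ✓ |
| Theorem 5.3 | top eigenvalue | bounded | $\tilde{\mathcal O}(\varepsilon^{-8})$ | ✓ |
| Theorem 6.1 ($\nu=0$) | strict-saddle | none | $\infty$ | ✓ |

## 2. Related Work

**Structured nonconvex games** have been studied under concavity (Lin et al., 2020), PL (Yang et al., 2022), gradient dominance (Daskalakis et al., 2020), and Kurdyka–Łojasiewicz conditions (Li et al., 2025). Recent work treats heavy tails (Ha, 2026a; Zhu et al., 2026) and lower bounds for SGDA (Ha, 2026b). Each of these conditions bounds the follower's suboptimality by a first-order quantity. Weak Minty conditions (Diakonikolas et al., 2021) concern stationary points of the game, which in our setting need not exist near the solution. Dixit et al. (2026) prove convergence within a basin for nonconvex–nonconcave problems. Other methods solve the follower's problem in an inner loop (Jin et al., 2020; Mangoubi and Vishnoi, 2021).

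**Escape from saddle points** is well understood in minimization. Randomly initialized gradient descent avoids strict saddles, though possibly slowly (Lee et al., 2016; Du et al., 2017). Perturbed methods escape in polynomial time (Ge et al., 2015; Jin et al., 2017, 2021). We borrow from Jin et al. (2017, 2021) the coupling along an unstable direction and the principle that movement implies progress. What we add is control of the leader's feedback, and a version of the coupling for eigenvalue games that is not confined to a small ball.

**Cycling** of descent-ascent is known in hidden bilinear games (Vlatakis-Gkaragkounis et al., 2019) and under two-sided PL conditions without time-scale separation (Mourrat, 2026). Our counterexample uses delayed loss of stability (Neishtadt, 1987), an effect that additive noise is known to shorten (Berglund and Gentz, 2002). It applies to the best iterate, in discrete time, and uniformly in the separation.

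## 3. Preliminaries

### 3.1. Strict-Saddle Games

We consider $\min_{x\in\mathbb R^{d_x}}\sup_{y\in\mathcal Y}f(x,y)$, with $\mathcal Y=\mathbb R^d$ until Section 5. For $z=(x,y)$, let $\|z\|=\|x\|+\|y\|$. Define
$$g(x)=\sup_{y\in\mathcal Y}f(x,y),\qquad b(x,y)=g(x)-f(x,y),\qquad b_t=b(x_t,y_t).$$
We assume that $g$ is finite and bounded below.

Let $\mathcal Z=\{z:b(z)\le b_0+2\}$. Fix a convex set $\mathcal Y_0$ that contains the closed unit ball around $y$ for every $(x,y)\in\mathcal Z$. One may take $\mathcal Y_0=\mathbb R^d$; a bounded choice accommodates polynomial followers.

**Assumption 3.1 (Smoothness)** *On $\mathbb R^{d_x}\times\mathcal Y_0$, the game $f$ is $C^2$, the gradients $\nabla_xf,\nabla_yf$ are $\ell$-Lipschitz, the Hessian $\nabla^2_{yy}f$ is $\rho$-Lipschitz, and $\|\nabla_xf\|\le L$.*

Then $g$ is $L$-Lipschitz and $\ell$-weakly convex. Its Moreau envelope
$$\Phi(x)=\min_u\{g(u)+\ell\|u-x\|^2\}$$
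is $2\ell$-smooth, with $\nabla\Phi(x)=2\ell(x-\hat x)$ for the minimizer $\hat x$ (Davis and Drusvyatskiy, 2019; Ha, 2026a, Lemma 5.1). As usual, $x$ is *$\varepsilon$-stationary* if $\|\nabla\Phi(x)\|\le\varepsilon$.

**Definition 3.2 (Strict-saddle game)** *For $\chi>0$, let*
$$\mathrm{Gap}(\chi)=\sup\big\{b(z):\ z\in\mathcal Z,\ \|\nabla_yf(z)\|\le\chi,\ \nabla^2_{yy}f(z)\preceq\sqrt\chi\,I\big\}.$$
*The game is nonconvex–strict-saddle (NC-SS) if $\mathrm{Gap}(\chi)\to0$ as $\chi\to0$.*

A $\mu$-PL follower has $\mathrm{Gap}(\chi)\le\chi^2/(2\mu)$. A concave follower with bounded $\mathcal Y_0$ has $\mathrm{Gap}(\chi)=\mathcal O(\chi)$. The next two examples allow suboptimal stationary points.

*Factorized followers.* Let $f(x,Y)=F(x,YY^\top)$, where $Y\in\mathbb R^{n\times(n+1)}$, $F(x,\cdot)$ is concave, and $\mathcal Y_0$ is bounded. We recall a classical argument (Journée et al., 2010). Let $Q$ be the gradient of $F(x,\cdot)$ at $YY^\top$, so $\nabla_Yf=2QY$. For unit vectors $u,v$ with $Yv=0$, the second derivative along $uv^\top$ is $2u^\top Qu$. At the points in Definition 3.2, concavity and an optimal factor $Y_*$ give
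$$b\le\langle Q,Y_*Y_*^\top-YY^\top\rangle\le\tfrac12\sqrt\chi\|Y_*\|_F^2+\tfrac12\chi\|Y\|_F=\mathcal O(\sqrt\chi).$$

*Angular followers.* Let $f=h(x)+a_1(x)\cos y+a_2(x)\sin y$. After a shift of $y$, the inequality $1-\cos y\le|\sin y|+2\max\{-\cos y,0\}$ gives $\mathrm{Gap}(\chi)\le\chi+2\sqrt\chi$. If $f=x_1\cos y+x_2\sin y$ near $x=0$, then $g(x)=\|x\|$ there, while $\|\nabla_xf\|\equiv1$. So an NC-SS game may have no approximate stationary point of $f$ near a minimizer of $g$.

### 3.2. Algorithm

Let $\mathrm{clip}_\tau$ be the projection onto the ball of radius $\tau$. We study the iteration $\mathrm{SGDA}_\nu$:
$$\begin{aligned}x_{t+1}&=x_t-\eta_x\,\mathrm{clip}_\tau G_x(x_t,y_t,\zeta_t^x),\\ y_{t+1}&=\Pi_{\mathcal Y}\big(y_t+\eta_y[\mathrm{clip}_\tau G_y(x_{t+1},y_t,\zeta^y_t)+\nu\omega_t]\big).\end{aligned}\tag{1}$$
The seeds $\zeta$ are i.i.d., and the $\omega_t$ are independent and uniform on the unit ball. For $\nu=0$ this is the clipped method of Ha (2026a).

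### 3.3. Noise Model

The following hold for $i\in\{x,y\}$ and $z,z'\in\mathbb R^{d_x}\times\mathcal Y_0$.

**Assumption 3.3 (Heavy-tailed noise)** *$\mathbb E\,G_i(z,\zeta)=\nabla_if(z)$, and $\mathbb E\|G_i(z,\zeta)-\nabla_if(z)\|^p\le\sigma^p$ for some fixed $p\in(1,2]$.*

**Assumption 3.4 (Mean-square smooth oracle)** *$\mathbb E\|G_i(z,\zeta)-G_i(z',\zeta)\|^2\le\ell^2\|z-z'\|^2$.*

Oracle smoothness is also what gives nearly dimension-free escape in minimization (Jin et al., 2021).

The constants $C,c$, and those hidden in $\lesssim$, depend only on $\ell,L,\rho,\sigma,p$ and on upper bounds for $b_0$ and $g(x_0)-\inf g$. They do not depend on the dimensions.

## 4. Nonconvex–Strict-Saddle Games

Fix a horizon $T$ and $\delta\in(0,1)$. Let $\iota$ be an integer with
$$\iota\ge C_0\log\frac{2dT}{\delta\eta_y\nu},\tag{2}$$
where $C_0$ is a sufficiently large constant. We say the parameters have *tolerance* $\vartheta$ if
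$$\max\{\nu,\ \tau^{1-p},\ \eta_y\tau\}\le\vartheta\le\iota^{-3},\qquad\eta_x\le\eta_y.$$
This implies $\tau\ge1/\vartheta$ and $\eta_y\le\vartheta^2$. Write $v_t=\nabla_yf(x_{t+1},y_t)$, and let $S$ be the first time that $z_t\notin\mathcal Z$.

### 4.1. General Strict-Saddle Followers

We begin with estimates that use no structure of the follower.

**Lemma 4.1 (Progress of the two players)** *Suppose Assumptions 3.1 and 3.3 hold and the tolerance is $\vartheta$. With probability at least $1-\delta/3$, for all $s<t\le\min\{T,S\}$, with sums over $s\le k<t$,*
$$\textstyle\sum[f(z_{k+1})-f(x_{k+1},y_k)]\ge\frac{\eta_y}2\sum\|v_k\|^2-E_y,\tag{3}$$
$$\textstyle\sum[f(x_{k+1},y_k)-f(z_k)]\ge-2\eta_x\sum\|\nabla_xf(z_k)\|^2-E_x,\tag{4}$$
$$\textstyle\sum\|x_{k+1}-x_k\|\le C\eta_x(t-s)+C\vartheta\iota,\tag{5}$$
$$\textstyle\Phi(x_t)-\Phi(x_s)\le-\frac{\eta_x}8\sum\|\nabla\Phi(x_k)\|^2+2\ell\eta_x\sum b_k+E_x,\tag{6}$$
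*where $E_i=C\eta_i\vartheta^2(t-s)+C\vartheta\iota$.*

By (6), it suffices to keep the dual gap $b_k$ small. Near a saddle, $b_k$ is large and $v_k$ is small, so (3) alone does not do this. For $\chi\in(0,1]$, set
$$\theta=\chi/\iota^3,\qquad m=\lceil\iota/(\eta_y\sqrt\chi)\rceil.$$

**Lemma 4.2 (Escape against a reacting leader)** *Suppose Assumptions 3.1, 3.3 and 3.4 hold, the tolerance is $\theta$, and $\eta_x\le\theta^2\eta_y$. Start (1) at any point of $\mathcal Z$ where $\lambda_{\max}(\nabla^2_{yy}f)>\sqrt\chi$. With probability at least $1/4$,*
$$\textstyle\sum_{k<m}\|v_k\|^2\ge c_1m\iota^2\theta^2,$$
*where $c_1\in(0,1/4]$ is a constant.*

The leader and the noise increase the gap by $\mathcal O(\eta_y\theta^2)$ per step. Escapes decrease it faster, so after a burn-in the follower is nearly optimal at *every* iteration.

**Lemma 4.3 (Uniform tracking)** *Under the assumptions and parameter conditions of Lemma 4.2, let $\max\{\chi,\mathrm{Gap}(\chi)\}\le\gamma\le1$. From any initial point, with probability at least $1-2\delta/3$, the estimates (3)–(6) hold with $\vartheta=\theta$, we have $S>T$, and*
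$$b_t\le\gamma+\max\{\gamma,\ b_0-\eta_y\theta^2t\}\qquad\text{for all }t\le T.$$

**Theorem 4.4 (Convergence in heavy-tailed NC-SS games)** *Suppose Assumptions 3.1, 3.3 and 3.4 hold, and let $\max\{\chi,\mathrm{Gap}(\chi)\}\le\gamma\le1$. Choose*
$$\tau=\theta^{-1/(p-1)},\qquad\eta_y=\theta/\tau,\qquad\eta_x=\theta^2\eta_y,\qquad0<\nu\le\theta.$$
*Then, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le C\Big(\gamma+\frac{\iota^{3r_p}}{\chi^{r_p}T}\Big),\qquad r_p=\frac{3p-2}{p-1}.$$

For $\gamma=\varepsilon^2$, an $\mathcal O(\varepsilon)$-stationary point is found within $\tilde{\mathcal O}(\varepsilon^{-2}\chi^{-r_p})$ iterations. With these choices, (2) holds for some $\iota=\mathcal O(\log(2d/(\chi\delta\nu)))$. The theorem also covers followers with spurious local maxima, provided that they are $\gamma$-optimal.

For $p=2$, the factor $\chi^{-4}$ is the bound of Jin et al. (2021) for finding one second-order stationary point with perturbed SGD. Restarting that method inside max-oracle descent (Jin et al., 2020) costs $\tilde{\mathcal O}(\varepsilon^{-4}\chi^{-4})$, so the single loop saves a factor $\varepsilon^{-2}$ over that scheme. The exponent can still be large: $\mathrm{Gap}(\chi)\asymp\sqrt\chi$ gives $\varepsilon^{-18}$. The next two theorems reduce it substantially under additional structure.

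### 4.2. Locally PL Followers

The classical strict-saddle property includes a growth condition near the optima (Ge et al., 2015; Jin et al., 2017). With such a condition, saddles do not change the exponent of $\varepsilon$.

**Theorem 4.5 (Convergence with a locally PL follower)** *Suppose Assumptions 3.1, 3.3 and 3.4 hold. Suppose also that $\max\{\chi,\mathrm{Gap}(\chi)\}\le\gamma\le1/2$, and that $\|\nabla_yf\|^2\ge2\mu b$ wherever $b\le3\gamma$. Regard $\chi,\gamma,\mu>0$ as constants. For $\varepsilon\in(0,1]$, put $\vartheta=\varepsilon\theta$ and choose*
$$\tau=\vartheta^{-1/(p-1)},\quad\eta_y=\vartheta/\tau,\quad\eta_x=\theta^2\eta_y,\quad0<\nu\le\vartheta,\quad T=\lceil\vartheta^{-r_p}\rceil=\tilde{\mathcal O}(\varepsilon^{-r_p}).$$
*Then $\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le C\varepsilon^2$ with probability at least $1-\delta$.*

## 5. Top-Eigenvalue Games

Now let $\mathcal Y$ be the unit sphere of $\mathbb R^d$, and let
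$$f(x,y)=h(x)+\tfrac12y^\top A(x)y,\qquad g(x)=h(x)+\tfrac12\lambda_{\max}(A(x)).$$
Spectral norms are covered by symmetric dilation. We assume no eigengap, since minimizing $\lambda_{\max}$ tends to make the top eigenvalues coalesce. The projection $\Pi_{\mathcal Y}$ is normalization, so the follower runs Oja's rule (Oja, 1982). We take $\tau=\infty$ and replace the earlier assumptions by the following.

**Assumption 5.1 (Bounded smooth samples)** *The oracles are unbiased, and $G_y(x,y,\zeta)=A(x,\zeta)y$ with $A(x,\zeta)$ symmetric. For every $\zeta$, we have $\|A(x,\zeta)\|\le\ell$ and $\|G_x(x,y,\zeta)\|\le L$, and both $A(\cdot,\zeta)$ and $G_x(\cdot,\cdot,\zeta)$ are $\ell$-Lipschitz.*

In this section, $\theta\in(0,1]$ is a free parameter, $c$ is a sufficiently small constant, and
$$\eta_y=c\theta,\quad\eta_x=c\theta^2\eta_y,\quad0<\nu\le c\theta,\quad n=\lceil1/(\eta_y\theta)\rceil,\quad\iota=C\log(d/\nu).\tag{7}$$

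Before normalization, the follower's update is nearly linear. The coupling can therefore run for a whole window, however far the follower moves on the sphere.

**Lemma 5.2 (Cumulative gap in a window)** *Under Assumption 5.1 and (7), from any initial point, $\eta_y\sum_{k<n}b_k\le\iota$ with probability at least $1/4$.*

**Theorem 5.3 (Convergence in top-eigenvalue games)** *Under Assumption 5.1 and (7), with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le C\Big(\iota\theta+\frac1{\theta^3T}+\frac{\iota\log(2/\delta)}{\theta T}\Big).$$
*With $\theta=\varepsilon^2/\iota$, an $\mathcal O(\varepsilon)$-stationary point is found within*
$$T=\mathcal O\big(\varepsilon^{-8}\log^3(d/\nu)+\varepsilon^{-4}\log^2(d/\nu)\log(2/\delta)\big)$$
*iterations.*

## 6. Noise Is Necessary

**Theorem 6.1 (Failure for arbitrarily large time-scale separation)** *There are constants $c,C,\varepsilon_0>0$ and a game on $\mathbb R^2\times\mathbb R$ that satisfies Assumption 3.1 and $\mathrm{Gap}(\chi)\le\chi+2\sqrt\chi$, with the following property. Run (1) with exact gradients and any parameters satisfying*
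$$\tau\ge C,\qquad0<\eta_y\le c,\qquad0<\eta_x\le c\eta_y,\qquad0\le\nu\le\exp(-C\eta_y/\eta_x).$$
*For every $x_0\in[2,4]\times[0,1]$, every $y_0$, and every realization of the perturbations,*
$$\inf_{t\ge0}\|\nabla\Phi(x_t)\|\ge\varepsilon_0.$$
*The same conclusion holds for a $2\times2$ top-eigenvalue game.*

The case $\nu=0$ is ordinary alternating gradient descent-ascent. Slowing the leader gives the follower more time to escape, but it also gives the follower more time to converge to the point that later becomes a saddle. The two effects cancel. A perturbation limits how close the follower gets.

On the $2\times2$ game, at a fixed small accuracy, the two-time-scale regime therefore needs $\eta_y/\eta_x=\Omega(\log(1/\nu))$. By Theorem 5.3, a ratio of $\mathcal O(\log^2(1/\nu))$ suffices.

## 7. Conclusion

SGDA with an arbitrarily small perturbation converges when the follower's second-order stationary points are optimal, and it can fail without that perturbation. Compared with Ha (2026a), we assume additional smoothness of the game and the oracle, and we do not track problem constants. We do not claim that the exponent in Theorem 4.4 is optimal. It remains open whether every factorized concave follower admits the $\varepsilon^{-8}$ rate of Theorem 5.3.

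## Appendix A. Preliminary Lemmas

Throughout the appendices, $\eta=\eta_y$ and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Conditional moments of an oracle error are taken given all randomness drawn before that oracle call.

### A.1. Properties of the Game

Since $\ell\|x-\hat x\|^2\le g(x)-g(\hat x)\le L\|x-\hat x\|$, we have $\|\nabla\Phi\|\le2L$ and $0\le g-\Phi\le L^2/(4\ell)$.

Under Assumption 3.1, take $z\in\mathcal Z$ and move $y$ by $\min\{1,\|\nabla_yf\|/\ell\}$ along the gradient. The gain in $f$ is at most $b(z)$, which gives
$$\|\nabla_yf(z)\|\le2b(z)+\sqrt{2\ell b(z)}\le C.\tag{8}$$

The next estimate appears in Lin et al. (2020) and Ha (2026a). We include the proof to show that it does not use concavity.

**Lemma A.1 (One leader step)** *If $f(\cdot,y)$ is $\ell$-smooth and $L$-Lipschitz, and $x^+=x-\eta_x(\nabla_xf(x,y)+e)$, then*
$$\Phi(x^+)\le\Phi(x)-\tfrac{\eta_x}4\|\nabla\Phi(x)\|^2+2\ell\eta_xb(x,y)-\eta_x\langle\nabla\Phi(x),e\rangle+2\ell\eta_x^2(L^2+\|e\|^2).$$

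**Proof** Smoothness and $g(x)\ge g(\hat x)+\ell\|x-\hat x\|^2$ give
$$\langle\nabla_xf(x,y),x-\hat x\rangle\ge f(x,y)-g(\hat x)-\tfrac\ell2\|x-\hat x\|^2\ge\tfrac\ell2\|x-\hat x\|^2-b(x,y).$$
Multiply by $2\ell$ and substitute into $\Phi(x^+)\le\Phi(x)+\langle\nabla\Phi(x),x^+-x\rangle+\ell\|x^+-x\|^2$. ■

### A.2. Clipping and Concentration

**Lemma A.2 (Clipping errors)** *Suppose Assumption 3.3 holds and the tolerance is $\vartheta$. For either player, let $e(z)=\mathrm{clip}_\tau G_i(z,\zeta)-\nabla_if(z)$. If $\|\nabla_if(z)\|\le\tau/2$, then*
$$\|e\|\le2\tau,\qquad\mathbb E\|e\|\le C,\qquad\|\mathbb Ee\|\le C\vartheta,\qquad\mathbb E\|e\|^2\le C\vartheta\tau.\tag{9}$$
*The same bounds hold for $e+\nu\omega$. If Assumption 3.4 holds and also $\|\nabla_if(z')\|\le\tau/2$, then, with a shared seed,*
$$\|e(z)-e(z')\|_2\le2\ell\|z-z'\|,\qquad\|\mathbb E[e(z)-e(z')]\|\le C\vartheta\|z-z'\|.\tag{10}$$

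**Proof** Let $\xi=G_i-\nabla_if$. Clipping is nonexpansive and fixes $\nabla_if$, so $\|e\|\le\min\{\|\xi\|,3\tau/2\}$. Hence $\mathbb E\|e\|\le\sigma$ and $\mathbb E\|e\|^2\le C\tau^{2-p}\le C\vartheta\tau$. Clipping acts only when $\|\xi\|>\tau/2$, so
$$\|\mathbb Ee\|\le2\,\mathbb E\big[\|\xi\|\mathbf 1\{\|\xi\|>\tau/2\}\big]\le C\tau^{1-p}.$$
This proves (9). Adding $\nu\omega$ preserves (9) because $\nu\le\vartheta$.

The first bound in (10) follows from nonexpansiveness. For the second, put $J=\mathrm{clip}_\tau-\mathrm{Id}$, so that $\mathbb Ee(z)=\mathbb EJ(G_i(z,\zeta))$. The map $J$ is nonexpansive and vanishes on the ball of radius $\tau$. One of the two samples leaves that ball with probability at most $2(2\sigma/\tau)^p\le C\vartheta^2$. Cauchy–Schwarz and Assumption 3.4 finish the proof. ■

**Lemma A.3 (Concentration)** *Let $X_k$ be a finite adapted sequence with $|X_k|\le a$, and let $\mathbb E_k$ denote expectation given the past. With probability at least $1-e^{-u}$,*
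$$\textstyle\sum X_k\le\sum\mathbb E_k[X_k+X_k^2/a]+au.$$

**Proof** Since $e^s\le1+s+s^2$ for $|s|\le1$, the process $\exp\big(\sum(X_k-\mathbb E_k[X_k+X_k^2/a])/a\big)$ is a supermartingale. Apply Markov's inequality. ■

### A.3. The Coupling

For a unit vector $u$, the *$u$-coupling* consists of two runs $z_k,z_k'$ of (1) from the same point. They share all seeds and perturbations, except that $\omega_0'=\omega_0-2\langle u,\omega_0\rangle u$. The two runs have the same law, and $x_1=x_1'$. The density of $\langle u,\omega_0\rangle$ is at most $\sqrt d$, so
$$\mathbb P\big(|\langle u,\omega_0\rangle|\ge1/(20\sqrt d)\big)\ge9/10.\tag{11}$$

**Lemma A.4 (Persistence of the top mode)** *Let $\|M\|\le1$, and let $D_1\ne0$ be deterministic with $MD_1=D_1$. Let $K$ be a stopping time. Suppose a square-integrable adapted sequence satisfies*
$$D_{k+1}=MD_k+P_k+N_k\quad\text{on }\{k<K\},\qquad1\le k<n,$$
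*where the $N_k\mathbf 1_{k<K}$ are martingale differences. Put $\bar D=\max_{1\le k\le n}\|D_k\mathbf 1_{k<K}\|_2$. If*
$$\|P_k\mathbf 1_{k<K}\|_2\le\alpha\bar D,\qquad\|N_k\mathbf 1_{k<K}\|_2\le\beta\bar D,\qquad n\alpha+\sqrt n\beta\le1/10,$$
*then $\mathbb P(K>n,\ \|D_n\|<\|D_1\|/2)\le1/20$.*

**Proof** Define
$$\hat D_k=D_1+\sum_{1\le j<k}M^{k-1-j}(P_j+N_j)\mathbf 1_{j<K}.$$
It equals $D_k$ on $\{k\le K\}$. The triangle inequality for the $P_j$ and orthogonality for the $N_j$ give $\|\hat D_k-D_1\|_2\le\bar D/10$. Thus $\bar D\le\|D_1\|+\bar D/10$, and so $\|\hat D_n-D_1\|_2\le\|D_1\|/9$. Chebyshev's inequality bounds the stated probability by $4/81$. ■

## Appendix B. Proofs for Strict-Saddle Games

### B.1. Lemma 4.1

**Proof** Let $e_k$ be either player's error, including $\nu\omega_k$ for the follower, and let $\eta_i$ be that player's step size. For $k<S$, both true gradients are at most $C\le\tau/2$, by (8) and $\|x_{k+1}-x_k\|\le\vartheta$. Hence (9) applies.

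Let $w_k$ be known before the oracle call, with $\|w_k\|\le C$. Apply Lemma A.3, with $a=C\vartheta$ and $u=\iota$, to each of
$$\eta_i\langle w_k,e_k\rangle\mathbf 1_{k<S},\qquad\eta_i^2\|e_k\|^2\mathbf 1_{k<S},\qquad\eta_i\|e_k\|\mathbf 1_{k<S}.$$
For the first sequence, (9) and $\eta_i\tau\le\vartheta$ give
$$\mathbb E_k[X_k+X_k^2/a]\le C\eta_i\vartheta\|w_k\|+C\eta_i\vartheta\|w_k\|^2\le\tfrac{\eta_i}8\|w_k\|^2+C\eta_i\vartheta^2.$$
The other two are nonnegative, so $X_k^2/a\le X_k$. We obtain
$$\textstyle\sum\eta_i\langle w_k,e_k\rangle\le\frac{\eta_i}8\sum\|w_k\|^2+E_i,\qquad\sum\eta_i^2\|e_k\|^2\le E_i,\qquad\sum\eta_i\|e_k\|\le C\eta_i(t-s)+C\vartheta\iota.$$
Take $w_k=-v_k$ for the follower, and $w_k=\nabla_xf(z_k)$ and $w_k=-\nabla\Phi(x_k)$ for the leader. By (2), a union bound over these choices and all intervals costs at most $\delta/3$.

The follower's step has length at most $2\vartheta\le1$, so it stays in $\mathcal Y_0$. Smoothness gives
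$$f(z_{k+1})-f(x_{k+1},y_k)\ge\eta\|v_k\|^2+\eta\langle v_k,e_k\rangle-\ell\eta^2(\|v_k\|^2+\|e_k\|^2).$$
Summing proves (3), and the same expansion for the leader proves (4). The bound $\|x_{k+1}-x_k\|\le\eta_x(L+\|e_k\|)$ proves (5). Lemma A.1 and $\eta_x\le\vartheta^2$ prove (6). ■

### B.2. Lemma 4.2

**Proof** Call the starting point $z_0$. Let $H=\nabla^2_{yy}f(z_0)$ have top eigenvalue $\lambda\in(\sqrt\chi,\ell]$ and unit eigenvector $u$. Set
$$q=1+\eta\lambda,\qquad M=(I+\eta H)/q,\qquad n=\lceil\iota/(\eta\lambda)\rceil\le m,\qquad R=c\sqrt\chi/\iota.$$
We fix the small constant $c$ first, and then take $C_0$ large. We have $\|M\|=1$, $Mu=u$, and
$$1\le\eta n\le\eta m\le2\iota/\sqrt\chi,\qquad\eta nR\le2c,\qquad\eta n\theta\le2\sqrt\chi/\iota^2.\tag{12}$$

Run the $u$-coupling, and let $K$ be the first time either run is farther than $R$ from $z_0$. Before time $K$, all queries are within distance $1$ of $z_0$, so Lemma A.2 applies. Define
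$$D_k=q^{1-k}(y_k-y_k'),\qquad X_k=q^{1-k}(x_k-x_k').$$
In Steps 1 and 2 we condition on the first iteration. Then $X_1=0$ and $D_1=2\eta\nu\langle u,\omega_0\rangle u$.

*Step 1: The leader's response is small.* Let $\bar D$ be as in Lemma A.4, and let $\bar X=\max_{1\le k<n}\|X_{k+1}\mathbf 1_{k<K}\|_2$. The difference $x_{k+1}-x'_{k+1}$ is $-\eta_x$ times the sum of the differences of the clipped gradients at times $1\le j\le k$. Assumption 3.4 and $\mathbf 1_{k<K}\le\mathbf 1_{j<K}$ give $\bar X\le\ell\eta_xn(\bar X+\bar D)$. Since $\eta_xn\le\theta^2\eta n$ is small,
$$\bar X\le C\eta_xn\bar D\le\bar D.$$

*Step 2: The unstable mode persists.* For $k<K$, Assumption 3.1 gives
$$\|v_k-v_k'-H(y_k-y_k')\|\le C(R+\theta)\|y_k-y_k'\|+\ell\|x_{k+1}-x_{k+1}'\|.$$
Split the difference of the follower's clipping errors into its conditional mean and a centered part, and use (10). This gives the recursion of Lemma A.4 with
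$$\alpha=C\eta(R+\theta+\eta_xn),\qquad\beta=C\eta.$$
We have $\eta\eta_xn^2\le(\eta n\theta)^2$ and $\eta^2n\le\theta^2\eta n$. So (12) implies $n\alpha+\sqrt n\beta\le1/10$.

*Step 3: One run leaves the ball.* On the event in (11), condition (2) gives
$$q^{n-1}\|D_1\|/2\ge e^{\iota/2}\eta\nu/(40\sqrt d)>2R.$$
On $\{K>n\}$, however, $q^{n-1}\|D_n\|\le2R$. Lemma A.4 therefore gives $\mathbb P(K>n)\le1/10+1/20$. By symmetry, the exit time $K_1$ of the first run satisfies $\mathbb P(K_1\le n)\ge2/5$.

*Step 4: Leaving requires large gradients.* Let $J=\min\{K_1,n\}$, let $e_k$ be the follower's error, and put
$$W=\textstyle\sum_{k<J}\|x_{k+1}-x_k\|+\eta\big\|\sum_{k<J}e_k\big\|.$$
Then $\|z_J-z_0\|\le\eta\sum_{k<J}\|v_k\|+W$. By (9) and (12),
$$\mathbb EW\le C\big(\eta_xn+\eta n\theta+\eta\sqrt{n\theta\tau}\big)\le C\eta n\theta\le R/20.$$
Thus $W\le R/2$ with probability at least $9/10$. With probability at least $3/10$, we therefore have $\eta\sum_{k<m}\|v_k\|\ge R/2$. On that event, Cauchy–Schwarz and (12) give
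$$\sum_{k<m}\|v_k\|^2\ge m\Big(\frac R{2\eta m}\Big)^2\ge\frac{c^2}{16}m\iota^2\theta^2.\qquad■$$

### B.3. Lemma 4.3

**Proof** The function $b(\cdot,y)$ is $2L$-Lipschitz. So (3), (5) and $\eta_x\le\theta^2\eta$ give, for $s<t\le\min\{T,S\}$,
$$b_t\le b_s-\frac\eta2\sum_{k=s}^{t-1}\|v_k\|^2+C\eta\theta^2(t-s)+C\theta\iota.\tag{13}$$

*Step 1: Good blocks.* Divide time into blocks of $2m$ steps. Call a block *good* if at least one of the following holds:

1. it contains a time $k\ge S$;
2. it contains a time with $b_k\le\gamma$;
3. the sum of $\|v_k\|^2$ over the block is at least $c_1m\iota^2\theta^2$.

Given the past, a block is good with probability at least $1/4$. To see this, consider the first time $k$ in its first half at which $\|\nabla_yf(z_k)\|\le\chi$.

If there is no such time and alternative 1 fails, then $\|v_k\|\ge\chi-\ell\theta\ge\chi/2$ throughout the first half. Alternative 3 then holds.

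If there is such a time, with $k<S$ and $b_k>\gamma\ge\mathrm{Gap}(\chi)$, then $\lambda_{\max}(\nabla^2_{yy}f(z_k))>\sqrt\chi$. Lemma 4.2 applies at time $k$ by the strong Markov property. In every remaining case, alternative 1 or 2 holds.

Group the blocks into epochs of $\iota$ blocks, each of $N=2m\iota$ steps. Every epoch starting before $T$ contains a good block, except with probability $T(3/4)^\iota\le\delta/3$.

*Step 2: The gap decreases.* Work on this event and the event of Lemma 4.1. Fix $1\le t\le\min\{T,S\}$. Let $s$ be the last time before $t$ with $b_s\le\gamma$, or $s=0$ if there is none.

At least $(t-s)/N-3$ epochs lie strictly between $s$ and $t$. Their good blocks must satisfy alternative 3. Substituting into (13),
$$b_t\le b_s-(c_1\iota/4-C)\eta\theta^2(t-s)+C\eta m\iota^2\theta^2+C\theta\iota.$$
The last two terms total at most $C\chi/\iota^2\le\gamma$, and $c_1\iota/4-C\ge1$. Hence
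$$b_t\le b_s-\eta\theta^2(t-s)+\gamma,$$
which is the claimed bound. In particular $b_t\le b_0+2$ for all $t\le\min\{T,S\}$, which forces $S>T$. ■

### B.4. Theorem 4.4

**Proof** Lemma 4.3 and $\eta_x=\theta^2\eta$ give
$$\eta_x\sum_{t<T}b_t\le2\gamma\eta_xT+\eta_xb_0\Big(1+\frac{b_0}{\eta\theta^2}\Big)\le2\gamma\eta_xT+C.$$
Insert this into (6) with $s=0$ and $t=T$, and use $\Phi(x_0)-\Phi(x_T)\le g(x_0)-\inf g$. Divide by $\eta_xT$. The result follows from $\theta^2\le\gamma$ and $\eta_x=\theta^{r_p}$. ■

### B.5. Theorem 4.5

**Proof** *Step 1: A bound on the leader's speed.* We claim that
$$b(x,y)\le2\gamma\quad\Longrightarrow\quad\|\nabla_xf(x,y)\|^2\lesssim b(x,y)+\|\nabla\Phi(x)\|^2.\tag{14}$$
Let $w=\nabla_xf(x,y)$ and $x'=x-cw$, with $2cL^2\le\gamma$. Then $b(x',y)\le3\gamma$. The local PL inequality and (8) give $b(x',y)\le C(b(x,y)+c^2\|w\|^2)$, with $C$ independent of $c$. Therefore
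$$\Phi(x')\le g(x')\le f(x,y)-c\|w\|^2+C\big(b(x,y)+c^2\|w\|^2\big).$$
In the other direction, smoothness gives
$$\begin{aligned}\Phi(x')&\ge\Phi(x)-c\|w\|\|\nabla\Phi(x)\|-\ell c^2\|w\|^2,\\ \Phi(x)&\ge f(\hat x,y)+\ell\|\hat x-x\|^2\ge f(x,y)-\|w\|\|\nabla\Phi(x)\|/(2\ell).\end{aligned}$$
Combining the three inequalities and taking $c$ small proves (14).

*Step 2: Combining the estimates.* The parameters have tolerance $\vartheta$, and hence also tolerance $\theta$. Apply Lemma 4.3, and apply Lemma 4.1 with $\vartheta$. Both conclusions hold with probability at least $1-\delta$. Since $\eta\vartheta^2T\le2$, we have $E_x,E_y\lesssim1$.

With sums over $t<T$, define
$$\textstyle U=\eta_x\sum b_t,\qquad V=\eta\sum\|v_t\|^2,\qquad Q=\eta_x\sum\|\nabla\Phi(x_t)\|^2.$$
Let $t_0=\lceil b_0/(\eta\theta^2)\rceil$, so that $\eta_xt_0\lesssim1$. For $t\ge t_0$ we have $b_t\le2\gamma$, and the local PL inequality gives $b_t\lesssim\|v_t\|^2+\vartheta^2$. Together with (14), this yields
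$$\textstyle U\lesssim1+\theta^2V,\qquad\eta_x\sum\|\nabla_xf(z_t)\|^2\lesssim1+U+Q.$$

By (6), both $Q$ and $\Phi(x_T)-\Phi(x_0)$ are at most $C(1+U)$. Also,
$$f(z_T)-f(z_0)\le\Phi(x_T)-\Phi(x_0)+L^2/(4\ell)+b_0.$$
Adding (3) and (4) now gives $V\lesssim1+U$. Hence $U\lesssim1+\theta^2U$. Since $\theta$ is small, $U\lesssim1$ and $Q\lesssim1$. Finally, $\eta_xT\ge\theta^2/\vartheta^2=\varepsilon^{-2}$. ■

## Appendix C. Proofs for Top-Eigenvalue Games

### C.1. Lemma 5.2

**Proof** By (7), each of $\eta^2n$, $\eta\nu n$, $\eta\eta_xn^2$ and $\eta_xn$ is at most $4c$. Let $\lambda,u$ be a top eigenpair of $A(x_0)$. Put $q=1+\eta\lambda\in[1/2,3/2]$ and $M=(I+\eta A(x_0))/q$, so that $\|M\|=1$ and $Mu=u$. Define
$$w_0=y_0,\qquad w_{k+1}=q^{-1}\big[(I+\eta A(x_{k+1},\zeta_k^y))w_k+\eta\nu\|w_k\|\omega_k\big].$$
Then $y_k=w_k/\|w_k\|$.

*Step 1: The norm of $w_k$ records the gap.* A Taylor expansion gives
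$$\log\frac{\|w_{k+1}\|}{\|w_k\|}=\eta\big(y_k^\top A(x_{k+1},\zeta_k^y)y_k-\lambda\big)+\mathcal O(\eta^2+\eta\nu).$$
The leader moves at most $\eta_xLn$ during the window, so $\lambda-y_k^\top A(x_{k+1})y_k=2b_k+\mathcal O(\eta_xn)$. Replacing the sampled matrix by its mean leaves a martingale with variance $\mathcal O(\eta^2n)$. For small $c$, Kolmogorov's inequality shows that, with probability at least $0.99$,
$$\Big|\log\|w_k\|+2\eta\sum_{j<k}b_j\Big|\le1\qquad\text{for all }k\le n.\tag{15}$$

*Step 2: The leader's response is small.* Run the $u$-coupling and let $D_k=w_k-w_k'$. Then $D_0=0$ and $D_1=2\eta\nu\langle u,\omega_0\rangle u/q$. Let $K$ be the first $k$ with $\|w_k'\|>e^2\min_{j\le k}\|w_j'\|$. If the second run satisfies (15), then $K>n$.

We have $\|y_j-y_j'\|\le2\|D_j\|/\|w_j'\|$ and
$$\|x_{j+1}-x'_{j+1}\|\le(1+\ell\eta_x)\|x_j-x_j'\|+\ell\eta_x\|y_j-y_j'\|.$$
Iterating, and using the definition of $K$, we get for $k<\min\{K,n\}$
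$$\|x_{k+1}-x_{k+1}'\|\,\|w_k'\|\le C\eta_x\sum_{j\le k}\|D_j\|.\tag{16}$$

*Step 3: The two norms cannot both collapse.* For $k\ge1$, we have $D_{k+1}=MD_k+P_k+N_k$, where
$$\begin{aligned}N_k&=\tfrac\eta q\big(A(x_{k+1},\zeta^y_k)-A(x_{k+1})\big)D_k,\\ P_k&=\tfrac\eta q\Big[\big(A(x_{k+1})-A(x_0)\big)D_k+\big(A(x_{k+1},\zeta_k^y)-A(x'_{k+1},\zeta_k^y)\big)w_k'+\nu(\|w_k\|-\|w_k'\|)\omega_k\Big].\end{aligned}$$
Condition on the first iteration. By (16), Lemma A.4 applies with $\alpha=C\eta(\eta_xn+\nu)$ and $\beta=C\eta$.

With probability at least $1-0.02-0.1-0.05$, both runs satisfy (15), the event in (11) holds, and $\|D_n\|\ge\|D_1\|/2$. On this event,
$$\max\{\|w_n\|,\|w_n'\|\}\ge\eta\nu/(60\sqrt d)\ge\nu^2/(60\sqrt d).$$
By (15), one of the two runs has $\eta\sum_{k<n}b_k\le\iota$. The runs have the same law, so each has this property with probability at least $0.4$. ■

### C.2. Theorem 5.3

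**Proof** Cut the run into segments. A segment ends after $n$ steps, or as soon as its accumulated value of $\eta b_k$ exceeds $\iota$. Each segment accumulates at most $\iota+1$. By Lemma 5.2 and the strong Markov property, each lasts $n$ steps with conditional probability at least $1/4$.

Let $J=\lceil32(T/n+\log(2/\delta))\rceil$. By the Azuma–Hoeffding inequality, at least $J/8$ of the first $J$ segments last $n$ steps, with probability at least $1-\delta/2$. Those $J$ segments then cover $[0,T)$, so
$$\frac1T\sum_{t<T}b_t\le C\iota\Big(\theta+\frac{\log(2/\delta)}{\eta T}\Big).$$

The leader's errors $e_t$ are centered and bounded by $2L$. Lemma A.3, with $a=C\eta_x$ for a large constant $C$, gives with probability at least $1-\delta/2$
$$-\eta_x\sum_{t<T}\langle\nabla\Phi(x_t),e_t\rangle\le\frac{\eta_x}8\sum_{t<T}\|\nabla\Phi(x_t)\|^2+C\eta_x\log(2/\delta).$$
Sum Lemma A.1 over $t<T$, insert both bounds, and divide by $\eta_xT=c^2\theta^3T$. ■

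## Appendix D. Proof of Theorem 6.1

**Proof** *Step 1: The game.* Choose a smooth even function $\psi$ such that

- $-0.9\le\psi'\le0$ on $[0,3]$, with $\psi'=-0.9$ on $[1,3]$;
- $-0.9\le\psi'\le2$ on $[3,4]$, with $\psi'=2$ on $[3.5,4]$.

Write $x=(a,\xi)$ and $\mathcal B=[-4,4]\times[0,1]$. Let $f(x,y)=h(x)+\phi(x)\cos y$, where $h,\phi$ are smooth and compactly supported and, near $\mathcal B$,
$$\phi(x)=a,\qquad h(x)=\psi(a)+\tfrac12(\xi-a^2/1000)^2.$$
Assumption 3.1 holds with $\mathcal Y_0=\mathbb R$. Section 3.1 gives the bound on $\mathrm{Gap}$. The gradients are bounded, so clipping is inactive.

Let $w_t=\operatorname{artanh}(\cos y_t)\in[-\infty,\infty]$. On $\mathcal B$, the leader's update is
$$a_{t+1}=a_t-\eta_x(\tanh w_t+\psi'(a_t)+o_t),\qquad\xi_{t+1}=(1-\eta_x)\xi_t+\eta_xa_t^2/1000,\tag{17}$$
with $|o_t|\le0.01$. Each step changes $a_t$ by at most $4\eta_x$, and moves it inward when $|a_t|\ge3.5$. Hence $\mathcal B$ is invariant.

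*Step 2: The follower accumulates $a_t$.* Let $\Lambda=\eta/\eta_x\ge1/c$, and suppose $\nu\le e^{-11\Lambda}$. We claim that
$$w_t\ge0\quad\Longrightarrow\quad w_{t+1}\ge\min\{9\Lambda,\ w_t+\eta(a_{t+1}-0.01)\}.\tag{18}$$
We use $y_{t+1}-y_t=\eta(-a_{t+1}\sin y_t+\nu\omega_t)$, together with $|\sin y|=1/\cosh w$ and $dw/dy=-1/\sin y$.

If $w_t\le10\Lambda$, then $\nu\le e^{-\Lambda}|\sin y_t|$, and $\sin y$ changes by a factor $1+\mathcal O(\eta)$ along the step. Thus $w_{t+1}-w_t=\eta(a_{t+1}+\mathcal O(\eta+e^{-\Lambda}))$.

If $w_t>10\Lambda$, then $|\sin y_t|\le2e^{-10\Lambda}$ and the step has length at most $9\eta e^{-10\Lambda}$. Thus $w_{t+1}\ge10\Lambda-1$. In both cases, (18) follows for small $c$.

*Step 3: The leader cannot stay near $a=0$.* Consider an excursion into $\{|a|<2\}$ that begins at time $s+1$. By the symmetry $(a,w)\mapsto(-a,-w)$, assume $a_s\ge2>a_{s+1}$. Then $\psi'(a_s)=-0.9$, so (17) forces $w_s>0$. The following statements hold for as long as the excursion lasts.

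*First phase.* On $[1,3]$, the variable $a$ falls by at most $0.11\eta_x$ per step. So $a_t>1$ for the first $n_1=\lfloor9/\eta_x\rfloor$ steps. By (17) and (18),
$$w_{s+n_1}\ge8\Lambda,\qquad\xi_{s+n_1}\ge1/2000.$$

*Second phase.* While $w_t\ge\Lambda$, we have $\tanh w_t\ge0.99$. Then $a$ falls by at least $0.08\eta_x$ per step on $[0,2)$, and by at least $0.98\eta_x$ per step on $(-2,0)$. This allows at most $28/\eta_x$ further iterates, of which at most $2.1/\eta_x$ have $a<0$. By (18), throughout these iterates
$$w_t\ge8\Lambda-(0.01\cdot28+2\cdot2.1)\Lambda>3\Lambda.$$
By induction, the condition $w_t\ge\Lambda$ cannot fail before the excursion ends.

The second phase therefore lasts at most $28/\eta_x$ steps. During it, (17) gives $\xi_t\ge c_2:=e^{-56}/2000$. Since $a_0\ge2$, every iterate lies in the fixed compact set
$$\mathcal K=\{(a,\xi)\in\mathcal B:\ |a|\ge1\ \text{or}\ \xi\ge c_2\}.$$

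*Step 4: No point of $\mathcal K$ is stationary.* Near $\mathcal B$ we have $g=h+|a|$. If $a\ne0$, then $\operatorname{sign}(a)\,\partial_ag\ge1-0.9-0.01>0$. If $a=0$, then $\partial_\xi g=\xi\ge c_2$. So $g$ has a direction of strictly negative slope at every point of $\mathcal K$, and $\hat x\ne x$ there. The continuous function $\|\nabla\Phi\|$ has a positive minimum $\varepsilon_0$ on $\mathcal K$, and this minimum does not depend on the algorithm's parameters.

*Step 5: The eigenvalue version.* On the unit circle, take $A(x)=2\phi(x)\operatorname{diag}(1,-1)$ and $w=\log|y^{(1)}/y^{(2)}|$. Then $f=h+\phi\tanh w$, so $g$ and (17) are unchanged. Before normalization, the follower's update multiplies its two coordinates by $1\pm2\eta a_{t+1}$ and perturbs each by at most $\eta\nu$.

Put $\Lambda=4\eta/\eta_x$ and suppose $\nu\le e^{-11\Lambda}$. If $0\le w_t\le10\Lambda$, both coordinates have magnitude at least $e^{-10\Lambda}/2$, and so $w_{t+1}-w_t=4\eta(a_{t+1}+\mathcal O(\eta+e^{-\Lambda}))$. If $w_t>10\Lambda$, then $w_{t+1}\ge10\Lambda-1$. Thus (18) holds with $4\eta$ in place of $\eta$, and Steps 3 and 4 apply as written. ■
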